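# The square-root friendship paradox: how sample size selects behavior in social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a randomly matched network infer the composition of the population from their friends. They then choose bounded actions that are complements to the average action. An unknown, possibly tiny, share is committed to each extreme action. We show that correcting for the friendship paradox by maximum likelihood need not remove the excess influence of popular agents, even as all degrees grow proportionally without bound. For almost every population, all equilibria have the same limit. With finitely many participation thresholds that lie close together, this limit is governed, up to a third-order error, by an average threshold in which an agent of degree $d$ has weight $\sqrt d$. The weight is $1$ for Bayesians who correct the bias, $d$ for Bayesians who do not, and $d^{3/2}$ for point estimators who do not. If popular agents are keener in a likelihood-ratio sense, limit actions in these four cases are ranked by the exponent for almost every population, however dispersed degrees and preferences are.

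## 1 Introduction

A person deciding whether to join a protest or adopt a technology needs a forecast of how many others will do so, and her evidence usually comes from her friends. A popular person enters this process in two ways. She appears in many samples, which is the friendship paradox (Feld, 1991; Jackson, 2019). She also has a large sample of her own.

Consider a school where half the students have four times as many friends as the rest. The popular students attend an event if they expect a turnout above 45%, and the others require 58%. Apart from a few students who always or never attend, full attendance and no attendance are both equilibria. Suppose everyone estimates the composition of the school from a very large circle of friends and corrects for the oversampling of popular students. We show that almost nobody attends if the students are Bayesians, and almost everybody attends if they act on the maximum likelihood estimate. Yet both methods learn the composition of the school.

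Bjerre-Nielsen and Busch (2022) introduced this model of inference from friends. They asked whether sampling bias or sampling uncertainty matters more, and how the two interact. Their game has a unique equilibrium, and there a corrected estimate from a large sample removes both problems. In this paper we answer their questions for games that may have several equilibria, in the limit where degrees grow proportionally. We assume that some agents are committed to each extreme action and that their shares must also be estimated.

Our first set of results identifies the outcome. For almost every population, all equilibria have the same limit (Theorem 2). When thresholds take finitely many nearby values, participation is decided, up to a third-order error, by a weighted average of thresholds (Theorem 4). The weight of an agent with $d$ friends is as follows.

| | Bayesian | Point estimate |
|---|---|---|
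| Corrects the sampling bias | $1$ | $d^{1/2}$ |
| Ignores the sampling bias | $d$ | $d^{3/2}$ |

Bias contributes a factor $d$, neglected estimation error contributes a factor $\sqrt d$, and the factors multiply. The square root arises because agents with precise estimates switch their action over a narrow range of states. Moving their cutoff therefore moves a point estimator's forecast in proportion to $\sqrt d$. A Bayesian also allows for her own error, which makes influence symmetric between any two agents.

Our second set of results does not need thresholds to be close. If popular agents are keener in a likelihood-ratio sense, the four outcomes are ordered by the exponents in the table, for almost every population (Theorem 5). Sampling uncertainty then pushes behavior in the same direction as the friendship paradox, and on its own never further. For corrected point estimates and finitely many thresholds, we also show that shifting friends toward keener agents weakly raises participation. When each type has its own single threshold, we determine exactly which equilibria some degree profile selects strictly.

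Section 2 presents the model and Section 3 the results. Section 4 derives the beliefs on which they rest. Section 5 discusses earlier work and Section 6 concludes. The remaining proofs are in the Appendix.

## 2 Model

There is a continuum of agents with types $k\in\{1,\dots,K\}\cup\{+,-\}$. Type $k$ has degree $d_k=n\rho_k$. The ratios $\rho_k>0$ are fixed rationals, and $n\to\infty$ through values that make all degrees integers. The vector $\delta$ of type shares is unknown to the agents and lies in the interior of the simplex.

Links follow the configuration model, so an agent's friends have independent types with probabilities
$$p_k=\frac{\rho_k\delta_k}{\sum_l\rho_l\delta_l}.$$
She observes the vector $q$ of type shares among her friends. She is either sophisticated or naive, $r\in\{\mathrm s,\mathrm n\}$, and converts friend shares into population shares by
$$\omega^{\mathrm s}_k(p)=\frac{p_k/\rho_k}{\sum_l p_l/\rho_l},\qquad \omega^{\mathrm n}_k(p)=p_k .$$
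As in Bjerre-Nielsen and Busch (2022), a share $\sigma$ of each type is sophisticated. Sophisticated agents know this, and naive agents think that everyone is naive. The probability $\sigma_{rr'}$ that rule $r$ assigns to rule $r'$ is thus $\sigma_{\mathrm{ss}}=\sigma$, $\sigma_{\mathrm{sn}}=1-\sigma$, $\sigma_{\mathrm{nn}}=1$ and $\sigma_{\mathrm{ns}}=0$.

After seeing $q$, an agent treats $p$ as a random vector $P$, according to a commonly known procedure. Let $\Sigma(p)=\operatorname{diag}(p)-pp^\top$. We assume that there is a $\gamma\ge0$ such that, for every rule and type $k$,
$$\sqrt{d_k}\,(P-q_n)\Rightarrow N\big(0,\gamma\Sigma(p')\big)\quad\text{whenever } n\to\infty \text{ and } q_n\to p' \text{ with } p' \text{ interior}.\tag{1}$$
Maximum likelihood sets $P=q$ and has $\gamma=0$. We call agents with $\gamma=0$ *point estimators*. Bayesians have $\gamma=1$ (Section 4).

Types $+$ and $-$ are *committed* to the actions $1$ and $0$. Every other agent has a private threshold $\tau$. She participates if her expectation of the average action exceeds $\tau$, and abstains if it is below $\tau$. Thresholds of type $k$ follow a known distribution $F_k$ with bounded support.

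Let $x_{r,k}(q)$ be the mean action of agents with rule $r$, type $k$ and sample $q$. Their expectation of the average action is
$$\xi_{r,k}(q)=E\Big[\omega^r_+(P)+\sum_{l=1}^K\omega^r_l(P)\sum_{r'}\sigma_{rr'}\,x_{r',l}(Q_l)\Big],\tag{2}$$
where, given $P$, $Q_l$ is the vector of shares in $d_l$ independent draws from $P$. An *equilibrium* satisfies
$$F_k\big(\xi_{r,k}(q)-\big)\le x_{r,k}(q)\le F_k\big(\xi_{r,k}(q)\big)\quad\text{for all } r,k,q.\tag{3}$$
By Tarski's theorem there are a least and a greatest equilibrium, and both weakly fall when thresholds rise. The realized mean action is $X_{r,k}=E[x_{r,k}(Q_k)]$, with $Q_k$ drawn from the true $p$.

Only the mean response $F_k$ enters (3). The model therefore also covers actions in $[0,1]$ whose mean best response is a nondecreasing function of $\xi$. With binary actions, the utility $\theta x+\alpha\rho_kx\xi-cx^2/2$ of Bjerre-Nielsen and Busch gives
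$$\tau=\frac{c/2-\theta}{\alpha\rho_k}.\tag{4}$$

## 3 How sample size selects behavior

### 3.1 Equilibrium in large samples

Call the game *finite* if every $F_k$ has finite support. A *group* is then a triple $i=(r_i,k_i,\tau_i)$ with mass $f_i=F_{k_i}(\{\tau_i\})>0$. Write $\rho_i=\rho_{k_i}$, $\xi_i=\xi_{r_i,k_i}$ and
$$e_i=\omega^{r_i}_+(p),\qquad w_{ij}=\sigma_{r_ir_j}\,\omega^{r_i}_{k_j}(p)\,f_j,\qquad s_{ij}=\sqrt{\frac1{\rho_j}+\frac\gamma{\rho_i}}.$$
For a set $S$ of groups and cutoffs $y\in\mathbb R^S$, define
$$A_i(S,y)=e_i+\sum_{j\in S}w_{ij}\,\Phi\Big(\frac{y_i-y_j}{s_{ij}}\Big),\qquad B_i(S,y)=A_i(S,y)+\sum_{j\notin S}w_{ij},$$
where $\Phi$ is the standard normal distribution function. These are the forecasts of an agent at her own cutoff when the groups outside $S$ abstain and participate, respectively.

**Definition 1.** The pair $(S,y)$ is a *ladder* if $A_i>\tau_i$ for all $i\in S$. It is a *barrier* if $B_i<\tau_i$ for all $i\in S$. The *margin* of group $u$ is
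$$\mu_u=\sup_{S\ni u,\;y}\ \min_{i\in S}\,\big(A_i(S,y)-\tau_i\big).$$

**Lemma 1.** *For any positive numbers $s_{ij}$,*
$$\mu_u=\inf_{S\ni u,\;y}\ \max_{i\in S}\,\big(B_i(S,y)-\tau_i\big).$$
*There is a ladder on $\{i:\mu_i>0\}$ and a barrier on $\{i:\mu_i<0\}$.*

*Proof.* Take $(S,y)$ and $(S',y')$ with $u\in S\cap S'$. Let $i$ minimize $y_i-y'_i$ over $S\cap S'$. Then $y_i-y_j\le y_i'-y_j'$ for all $j\in S\cap S'$, so $A_i(S,y)\le B_i(S',y')$. Hence the supremum is at most the infimum.

Let $J$ be the set of all groups. For $\eta>0$, Brouwer's theorem gives $y^\eta$ with $\eta y_i^\eta=\tau_i-A_i(J,y^\eta)$ for all $i$. Along a subsequence $\eta\to0$, each $A_i(J,y^\eta)-\tau_i$ has a limit $m_i$. If $m_j<m_i$, then $y^\eta_j-y^\eta_i\to\infty$.

It follows that $A_i(S,y^\eta)-\tau_i\to m_i$ on $S=\{i:m_i\ge m_u\}$, and $B_i(S',y^\eta)-\tau_i\to m_i$ on $S'=\{i:m_i\le m_u\}$. Thus the supremum and the infimum both equal $m_u$. The same limits on $\{m_i>0\}$ and $\{m_i<0\}$ give the ladder and the barrier. ∎

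**Theorem 2.** *Assume (1), and fix any $\sigma$ and any degree ratios.*

1. *In a finite game, the participating share of group $i$ tends to $1$ if $\mu_i>0$ and to $0$ if $\mu_i<0$, uniformly over equilibria.*
2. *In any game, for Lebesgue-almost every $\delta$, each $X_{r,k}$ converges to a limit that is the same along all sequences of equilibria.*

*Proof.* See Appendices A.1 and A.2. ∎

### 3.2 Equilibrium properties

We first study *pure* populations, in which all agents are sophisticated or all are naive. We index four cases by an exponent $\beta$:

- $\beta=0$: sophisticated Bayesians;
- $\beta=\frac12$: sophisticated point estimators;
- $\beta=1$: naive Bayesians;
- $\beta=\frac32$: naive point estimators.

A group is now a pair $(k,\tau)$. All agents use the same weights $e=\omega_+$ and $w_j=\omega_{k_j}f_j$, where $\omega=\delta$ if they are sophisticated and $\omega=p$ if they are naive. Put $g=\Phi-\frac12$, $w(R)=\sum_{j\in R}w_j$, $z(R)=e+w(R)$ and $G=\{i:\mu_i>0\}$.

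If no margin is zero, Lemma 1 gives $\tau_i<z(G)$ on $G$ and $\tau_i>z(G)$ off $G$. The limit is then an equilibrium of the game in which $\omega$ is known. Sampling uncertainty acts by choosing among those equilibria.

Adding a constant to all thresholds lowers all margins by that constant. Therefore, to prove $\mu\le\mu'$ for two cases, it suffices to prove $G\subseteq G'$ after every such shift that leaves no margin at zero. We call this the *shift argument*.

**The Bayesian benchmark.** The game with known $\omega$ has the potential $V(R)=z(R)^2/2-\sum_{j\in R}w_j\tau_j$. For disjoint $R$ and $T$,
$$V(R\cup T)-V(R)=\sum_{i\in T}w_i\Big(z(R)+\frac{w(T)}2-\tau_i\Big),\tag{5}$$
which is nondecreasing in $R$.

**Lemma 3.** *Consider a finite game and a pure population with no zero margin. Let $H$ maximize $V$.*

1. *If some barrier on the complement of $G$ satisfies $\sum_{i,j\in H\setminus G}w_iw_j\,g\big((y_i-y_j)/s_{ij}\big)\ge0$, then $H\subseteq G$.*
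2. *If $s_{ij}=s_{ji}$ for all $i,j$, then $G=H$. This holds for Bayesians, and it holds when all degrees are equal.*

*Proof.* Suppose $T=H\setminus G$ is nonempty. For $i\in T$, the barrier gives
$$\tau_i>z(G)+\frac{w(T)}2+\sum_{j\in T}w_j\,g\Big(\frac{y_i-y_j}{s_{ij}}\Big).$$
Multiplying by $w_i$ and summing gives $V(G\cup T)<V(G)$. Since $H\setminus T\subseteq G$, equation (5) implies $V(H)<V(H\setminus T)$, a contradiction. This proves part 1.

If $s$ is symmetric, the double sum vanishes on every set because $g$ is odd. Hence $H\subseteq G$. Suppose $T=G\setminus H$ is nonempty. For $i\in T$, the ladder on $G$ gives
$$\tau_i<z(G\setminus T)+\frac{w(T)}2+\sum_{j\in T}w_j\,g\Big(\frac{y_i-y_j}{s_{ij}}\Big).\tag{6}$$
Summing with weights $w_i$ gives $V(G)>V(G\setminus T)$. Since $G\setminus T\subseteq H$, we get $V(H\cup T)>V(H)$, again a contradiction. ∎

By the shift argument, all symmetric arrays $s$ give the same margins. Relative sample sizes thus have no effect on Bayesians beyond the weights and thresholds.

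**The square-root law.** For a set $T$ of groups, let
$$M_\beta(T)=\frac{\sum_{j\in T}\delta_{k_j}f_j\,\rho_j^\beta\,\tau_j}{\sum_{j\in T}\delta_{k_j}f_j\,\rho_j^\beta}.$$
This is the mean threshold when an agent of degree $d$ has weight $d^\beta$. We write $M_\beta$ when $T$ contains all groups.

**Theorem 4.** *Consider a finite game whose thresholds lie in an interval of length $\varepsilon$. In each case $\beta\in\{0,\frac12,1,\frac32\}$, every group $u$ satisfies*
$$\Big|\,\mu_u-\Big(\frac{1+\omega_+-\omega_-}{2}-M_\beta\Big)\Big|\le\frac\pi3\,\frac{\sum_jw_j\kappa_j^3}{\big(\sum_jw_j\kappa_j\big)^3}\,\varepsilon^3,$$
*where $\kappa_j=\sqrt{\rho_j}$ for point estimators and $\kappa_j=1$ for Bayesians.*

*Proof.* Point estimators have $s_{ij}=1/\kappa_j$. For Bayesians we may take $s_{ij}=1=1/\kappa_j$ without changing the margins. Let $N=\sum_jw_j\kappa_j$. In all four cases, $M_\beta=\sum_jw_j\kappa_j\tau_j/N$.

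Let $\varphi_0=(2\pi)^{-1/2}$ and give every group the cutoff $y_i=\tau_i/(\varphi_0N)$. With $J$ the set of all groups,
$$A_i(J,y)=B_i(J,y)=\frac{1+\omega_+-\omega_-}2+\sum_jw_j\,g\Big(\frac{\kappa_j(\tau_i-\tau_j)}{\varphi_0N}\Big).$$
Replacing $g(t)$ by $\varphi_0t$ turns the sum into $\tau_i-M_\beta$. Since $|g(t)-\varphi_0t|\le\varphi_0|t|^3/6$, the error is at most the stated bound. By Lemma 1, $\mu_u$ lies between the least and the greatest value of $A_i(J,y)-\tau_i$. ∎

The theorem places no restriction on the degree ratios. With few committed agents, it says that society participates when $M_\beta$ is below one half and abstains when it is above, up to the stated error.

To compare magnitudes, take (4) with a common $\theta<c/2$, so that $\tau_k=b/\rho_k$ for a net cost $b>0$. Let $\rho_k=1+\varepsilon v_k$, where $v_k$ has mean zero and variance one among uncommitted agents. Then $M_\beta=b\,[1-(\beta-1)\varepsilon^2+O(\varepsilon^3)]$. As the committed shares vanish, society switches from full participation to none at
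$$b=\tfrac12\big[1+(\beta-1)\varepsilon^2\big]+O(\varepsilon^3).$$
To leading order, the effect of sampling uncertainty is half that of the friendship paradox. Teaching naive point estimators to correct the bias closes two thirds of their gap to the case $\beta=0$.

**Sampling bias against sampling uncertainty.** We now allow arbitrarily dispersed thresholds.

**Definition 2.** *Popular agents are keener* if $\rho_+\ge\rho_k\ge\rho_-$ for all $k$ and, for uncommitted types with $\rho_k>\rho_l$,
$$F_k(I)\,F_l(I')\ge F_k(I')\,F_l(I)$$
whenever the interval $I$ lies to the left of the interval $I'$.

The inequality is the likelihood-ratio order. It holds in (4) if $\theta<c/2$ is independent of type and $\log(c/2-\theta)$ is constant or has a log-concave density. It is preserved when the same nondecreasing map is applied to all thresholds.

**Theorem 5.** *Suppose popular agents are keener. In a finite game, for every $\delta$ and every group $i$, the margins in the four cases satisfy*
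$$\mu_i^{0}\le\mu_i^{1/2}\le\mu_i^{1}\le\mu_i^{3/2}.$$
*In any game, for almost every $\delta$, the limit mean action of every type is ordered in the same way.*

*Proof.* Consider a finite game. By the shift argument, we may assume that no margin is zero and prove $G^0\subseteq G^{1/2}\subseteq G^1\subseteq G^{3/2}$. Write $\kappa_j=\sqrt{\rho_j}$. A *class* is the set of groups with a given threshold. An *initial segment* is the set of groups with thresholds below some number.

*Step 1: sorting cutoffs.* For point estimators, $A_i(S,y)=Z(y_i)$, where
$$Z(t)=e+\sum_{j\in S}w_j\Phi\big(\kappa_j(t-y_j)\big)$$
does not depend on $i$. Replace $y_i$ by $y_i'=\min\{y_j:j\in S,\ \tau_j\ge\tau_i\}$. This lowers all cutoffs and so raises $Z$. If $j$ attains the minimum, then $A_i(S,y')-\tau_i\ge Z(y_j)-\tau_j$. Hence $\min_i(A_i-\tau_i)$ does not fall. Likewise, $y'_i=\max\{y_j:j\in S,\ \tau_j\le\tau_i\}$ does not raise $\max_i(B_i-\tau_i)$. We may therefore take the cutoffs of point estimators to be a nondecreasing function of the threshold.

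Their set $G$ is an initial segment, because a group $j$ with $\tau_j\le\tau_i$ can join a ladder at the cutoff $y_i$. For Bayesians, $G=\{i:\tau_i<z(G)\}$ is an initial segment as well.

*Step 2: $G^0\subseteq G^{1/2}$ and $G^1\subseteq G^{3/2}$.* Within each pair the weights $w_j$ are the same. Let class $a$ have a lower threshold than class $b$, and let $E_a,E_b$ denote $w$-weighted averages within them. Multiply the inequality of Definition 2 by $\omega_k\omega_l$ and sum over the types of two given degrees. This shows that the distribution of $\kappa$ in $a$ dominates that in $b$ in the likelihood-ratio order.

Take a sorted barrier for the point estimators, and let $H$ be the set selected by Bayesians. The set $H\setminus G$ is a union of classes. In the double sum of Lemma 3, pairs within a class contribute zero. Two classes $a,b$ with $D=y_b-y_a\ge0$ contribute
$$w(a)w(b)\big(E_a\,g(\kappa D)-E_b\,g(\kappa D)\big)\ge0 .$$
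Lemma 3 gives $H\subseteq G$.

*Step 3: $G^{1/2}\subseteq G^1$.* Write $G=G^{1/2}$ and $H=G^1$. Let $w,z$ refer to sophisticated agents and $\tilde w,\tilde z,\tilde V$ to naive agents. Both sets are initial segments, so if the inclusion fails, then $H\subsetneq G$. Put $T=G\setminus H$ and take a sorted ladder on $G$. It satisfies (6), whose derivation did not use symmetry.

This time we sum (6) with weights $w_i\kappa_i$. In the resulting double sum, two classes $a,b$ contribute
$$w(a)w(b)\,E_a\kappa\;E_b\kappa\left(\frac{E_a\,g(\kappa D)}{E_a\kappa}-\frac{E_b\,g(\kappa D)}{E_b\kappa}\right).$$
Each fraction is the mean of $g(\kappa D)/\kappa$ after the class is reweighted by $\kappa$. Reweighting preserves the likelihood-ratio order. The function $g(\kappa D)/\kappa$ is nonincreasing in $\kappa$, since $g$ is concave on $[0,\infty)$ and $g(0)=0$. Every contribution is therefore at most zero, and
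$$M_{1/2}(T)<\frac{z(H)+z(G)}2 .$$

Under the weights $w_i\kappa_i$ on $T$, the conditional mean of $\kappa$ is nonincreasing in $\tau$. The covariance of $\kappa$ and $\tau$ is thus at most zero, which gives $M_1(T)\le M_{1/2}(T)$.

Mean degree is nonincreasing as we move from type $+$ through the classes to type $-$. Hence $\tilde z(R)\ge z(R)$ for every initial segment $R$. By (5),
$$\tilde V(G)-\tilde V(H)=\tilde w(T)\Big(\frac{\tilde z(H)+\tilde z(G)}2-M_1(T)\Big)>0 .$$
This contradicts Lemma 3, by which $H$ maximizes $\tilde V$.

Appendix A.2 extends the ranking to games that are not finite. ∎

Section 3.3 shows that each of the three steps in the ranking can take the uncommitted agents from no participation to full participation.

**Relative precision and actions.** The next two results concern sophisticated point estimators. We hold $\delta$ and the thresholds fixed, so that degrees matter only as sample sizes.

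**Proposition 6.** *In a finite game, change the degree ratios from $\rho$ to $\rho'$, where $\tau_i<\tau_j$ implies $\rho_i'/\rho_i\ge\rho_j'/\rho_j$. Then every margin weakly increases.*

**Proposition 7.** *Let type $k$ have the single threshold $\tau_k$, with $\tau_1<\dots<\tau_K$. Put $z_k=\delta_++\delta_1+\dots+\delta_k$ and fix $m\in\{0,\dots,K\}$. There are degree ratios with $\mu_k>0$ for $k\le m$ and $\mu_k<0$ for $k>m$ if and only if*
$$\tau_k<\frac{z_{k-1}+z_m}2\ \text{ for } k\le m,\qquad \tau_k>\frac{z_m+z_k}2\ \text{ for } k>m .$$

*Proofs.* See Appendix A.3. ∎

With negligible committed shares, sophisticated Bayesians select full participation only if the mean threshold is at most $1/2$. Proposition 7, applied to many types of equal size, shows how far sample sizes can move this bound. Point estimators can select full participation with a mean threshold close to $3/4$, and no participation with a mean threshold close to $1/4$.

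**Sophistication and actions.** When thresholds are close together, a small naive minority can decide the outcome for everyone.

**Proposition 8.** *Consider a finite game with thresholds in an interval of length $\varepsilon$, and with $\delta_+=\delta_-$ and $\rho_+=\rho_-$. Suppose $(1-\sigma)(1-2\delta_+)\ge2\varepsilon$. If all naive groups have positive margins, so do all sophisticated groups. The same holds for negative margins.*

*Proof.* Take a ladder on all naive groups. The group with the lowest cutoff has $\tau_i<A_i\le\frac12$, so all thresholds are below $\frac12+\varepsilon$. Add all sophisticated groups at a common cutoff. This leaves naive forecasts unchanged. As that cutoff grows, sophisticated forecasts tend to $\frac12+\frac12(1-\sigma)(1-2\delta_+)\ge\frac12+\varepsilon$, so we obtain a ladder. The negative case is symmetric. ∎

### 3.3 An example with two types

Let a pure population have two uncommitted types, with thresholds $\frac12-a$ and $\frac12+b$, where $0<a<w_2/2$ and $0<b<w_1/2$. We compute with committed shares of zero. Margins are continuous in the weights, so strict conclusions carry over to small positive shares.

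With $D=y_2-y_1$, the forecasts are $A_1=\frac12-w_2\,g(D/s_{12})$ and $A_2=\frac12+w_1\,g(D/s_{21})$. A ladder on both types exists exactly when
$$\sqrt{\rho_2+\gamma\rho_1}\;g^{-1}\Big(\frac b{w_1}\Big)<\sqrt{\rho_1+\gamma\rho_2}\;g^{-1}\Big(\frac a{w_2}\Big),\tag{7}$$
and a barrier on both exists when the inequality is reversed. Compared with $\gamma=1$, every $\gamma<1$ favors the type with more friends. Here any underestimation of one's own sampling error produces the effect.

In the school of the Introduction, $\delta_1=\delta_2=\frac12$, $\rho_1=4$, $\rho_2=1$ and $\tau_1=0.45$. By (7), both types participate if $\tau_2$ is below the following value, and neither does if it is above.

| Agents | $\beta$ | Critical $\tau_2$ |
|---|---|---|
| Sophisticated Bayesians | $0$ | $0.550$ |
| Sophisticated point estimators | $1/2$ | $0.597$ |
| Naive Bayesians | $1$ | $0.700$ |
| Naive point estimators | $3/2$ | $0.829$ |

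## 4 Forming beliefs about other agents' samples

The maximum likelihood estimate of $p$ is $q$. A sophisticated agent therefore estimates $\delta$ by $\omega^{\mathrm s}(q)$, the inverse-degree estimator of Bjerre-Nielsen and Busch (2022). Condition (1) holds with $\gamma=0$ for this estimator and for any that differs from it by $o(d^{-1/2})$, uniformly on compact interior sets. A bias correction of order $1/d$ thus changes none of our results.

Now consider a Bayesian whose prior has a continuous positive density on the simplex. Her posterior on $p$ is the Dirichlet distribution with parameters $(d_kq_l+1)_l$, reweighted by the prior density and by the probability of her own type. The Dirichlet distribution satisfies (1) with $\gamma=1$, by the central limit theorem applied to its representation by gamma variables. The reweighting factor is bounded, continuous and positive at the limit point, so its effect vanishes in total variation.

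The next lemma is the only property of beliefs that our proofs use, apart from consistency.

**Lemma 9.** *Assume (1), and let an agent of type $k$ observe $q_n\to p'$ with $p'$ interior. Under her beliefs,*
$$\sqrt n\,(Q_l-q_n)\Rightarrow N\Big(0,\Big(\frac1{\rho_l}+\frac\gamma{\rho_k}\Big)\Sigma(p')\Big).$$

*Proof.* Write $Q_l-q_n=(Q_l-P)+(P-q_n)$. Given $P$, the first term is an average of bounded independent vectors. At each fixed argument, the conditional characteristic function of $\sqrt n(Q_l-P)$ therefore differs from that of $N(0,\Sigma(P)/\rho_l)$ by $o(1)$, uniformly in $P$. Since $P\to p'$ in probability, the two scaled terms converge jointly to independent normal vectors. Their covariances add. ∎

## 5 Related Literature

Jackson (2019) shows that the friendship paradox raises actions under complementarities. Charness et al. (2026) confirm this experimentally, and Frick et al. (2022) study the related neglect of assortativity. Chaudhuri et al. (2026) analyze Bayesian beliefs about the network in linear games with a unique equilibrium.

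From Bjerre-Nielsen and Busch (2022) we take the sampling model, the two updating rules and the proportional growth of degrees. Their Theorem 3 shows that sophisticated agents with infinite samples behave as if they knew the degree distribution. We do not contradict it, because our effect works through the choice among several equilibria. Other models of players as statisticians include Salant and Cherry (2020), who sample actions, and Liang (2019), whose data are public.

Theorem 2 adapts the limit uniqueness of global games (Carlsson and van Damme, 1993; Frankel et al., 2003), with committed types supplying the dominance regions. Oury (2013) treats multidimensional states. Our ladders correspond to the attainability condition of Basteck et al. (2013). The proof of Lemma 1 combines the translation argument of that literature with the vanishing-discount method of dynamic programming. The expanding sets in Appendix A.1 follow an idea from the study of spreading in monotone recursions (Weinberger, 1982).

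The Bayesian benchmark in Lemma 3 is the counterpart of potential maximization in Frankel et al. (2003). Its symmetry argument is the one behind the belief constraint of Sákovics and Steiner (2012). In those results the relative precision of signals is irrelevant. Our contribution is to determine what replaces them for point estimators with unequal samples.

Departures from a common prior are known to alter the selection (Steiner and Stewart, 2008; Izmalkov and Yildiz, 2010). Two results link influence to information in other settings. In Young's (1993) evolutionary bargaining model, the population with larger samples obtains the larger share. In Golub and Morris (2020), conventions in linear games with heterogeneous priors can follow the least informed agent. To our knowledge, neither the square-root law nor its ranking against the friendship paradox appears in earlier work.

## 6 Conclusion

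Popular agents have influence because they are observed more often and because they observe more. Reweighting one's friends removes the first source. Among point estimators the second can persist in arbitrarily large samples. When popular agents are keener, it weakly raises participation, by no more than the friendship paradox alone would.

The two sources could be separated in an experiment. Give subjects unbiased samples of unequal size and vary who receives the large ones. In large samples, Bayesian selection does not respond, whereas Proposition 6 predicts a shift toward the preferences of the better informed.

Our results are limits, and we give no rate of convergence. They also rely on random matching. Under homophily, different types would make errors in different directions of the simplex, and the selection in that case remains open.

## A Appendix

### A.1 From ladders to equilibrium behavior

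We now show the dependence on $p$ explicitly. Let $\mathbf 1_+$ be the vertex of the simplex at which everyone has type $+$, and put $p^t=(1-t)p+t\mathbf 1_+$. For either rule,
$$\omega^r(p^t)=(1-t_r)\,\omega^r(p)+t_r\mathbf 1_+,$$
where $t\mapsto t_r$ is an increasing bijection of $[0,1]$. Since $A_i\le1-\omega_-^{r_i}$,
$$A_i(S,y;p^t)=(1-t_{r_i})A_i(S,y;p)+t_{r_i}\ \ge\ A_i(S,y;p)+t_{r_i}\,\omega^{r_i}_-(p).\tag{8}$$

**Lemma 10.** *If $(S,y)$ is a ladder at an interior $p$, there is a neighborhood $O$ of $p$ such that, for all large $n$, every equilibrium has $\xi_i(q)>\tau_i$ for all $i\in S$ and all samples $q\in O$. For a barrier, the same holds with $\xi_i(q)<\tau_i$.*

*Proof.* We start with a small ellipsoid of samples on which participation is dominant and move it to $p$.

*Step 1: the ellipsoids.* Each $i\in S$ has $\tau_i<1$. Choose $t^*<1$ such that $o^*=p^{t^*}$ satisfies $e_i(o^*)>\tau_i$ for all $i\in S$. The segment $C=\{p^t:0\le t\le t^*\}$ is compact and interior. By (8), $(S,y)$ is a ladder at each of its points.

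For $o\in C$, let $\|v\|_o^2=\sum_kv_k^2/o_k$. At a point $p'$ of the simplex with $\|p'-o\|_o=\lambda$, the gradient of $\|\cdot-o\|_o$ is $\nu_k=(p'_k-o_k)/(\lambda o_k)$. It satisfies $\sum_ko_k\nu_k^2=1$ and $\sum_kp'_k\nu_k=\lambda$. Hence
$$a(o,p')^2:=\nu^\top\Sigma(p')\,\nu=\sum_k\frac{p_k'}{o_k}\,o_k\nu_k^2-\lambda^2$$
tends to $1$ as $\lambda\to0$, uniformly in $o$ and $p'$.

By compactness, we can fix $\eta\in(0,1)$ and then $\lambda>0$ with the following properties. Whenever $o\in C$ and $\|p'-o\|_o\le\lambda$, the point $p'$ is interior and
$$e_i(p')+\sum_{j\in S}w_{ij}(p')\,\Phi\Big(\frac{y_i-\eta-y_j}{a\,s_{ij}}\Big)>\tau_i\quad\text{for all } i\in S,\ a\in[1-\eta,1+\eta].\tag{9}$$
Moreover, $a(o,p')\in[1-\eta,1+\eta]$ when $\|p'-o\|_o=\lambda$, and $e_i(p')>\tau_i$ for $i\in S$ when $\|p'-o^*\|_{o^*}\le\lambda$.

Define the depth of a sample in the ellipsoid around $o$ by
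$$D_o(q)=\sqrt n\,\big(\lambda-\|q-o\|_o\big).$$

*Step 2: a uniform bound on forecasts.* We claim that for all large $n$, all $o\in C$, all $i\in S$ and all samples $q$ with $D_o(q)\ge y_i-\eta$,
$$E\Big[e_i(P)+\sum_{j\in S}w_{ij}(P)\,\mathbf 1\{D_o(Q_{k_j})\ge y_j\}\Big]>\tau_i,\tag{10}$$
where the expectation is that of group $i$ after seeing $q$.

Suppose not. Then (10) fails along a sequence with $n\to\infty$, $i$ fixed, $o_n\to o$ and $q_n\to p'$, where $\|p'-o\|_o\le\lambda$. Both $P$ and $Q_{k_j}$ converge to $p'$ in probability.

If $\|p'-o\|_o<\lambda$, every indicator tends to $1$ in probability, and (9) gives a contradiction.

If $\|p'-o\|_o=\lambda$, the norm is jointly smooth in its center and argument near $(o,p')$. Lemma 9 and the delta method give
$$D_{o_n}(Q_{k_j})-D_{o_n}(q_n)\Rightarrow N\big(0,\,a(o,p')^2s_{ij}^2\big).$$
The $j$th indicator equals $1$ whenever this difference is at least $y_j-y_i+\eta$. The lower limit of the left side of (10) is therefore at least the left side of (9) with $a=a(o,p')$. This is again a contradiction.

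The same subsequence argument shows that, for large $n$, $E[e_i(P)]>\tau_i$ whenever $i\in S$ and $D_{o^*}(q)\ge y_i$.

*Step 3: moving the ellipsoid.* Fix such an $n$ and any equilibrium. Call $o\in C$ *good* if $\xi_i(q)>\tau_i$ whenever $i\in S$ and $D_o(q)\ge y_i$. By the last sentence of Step 2, $o^*$ is good.

Suppose $o$ is good. By (3),
$$x_{r,l}(q)\ \ge\sum_{j\in S:\ r_j=r,\ k_j=l}f_j\,\mathbf 1\{D_o(q)\ge y_j\}.$$
Equations (2) and (10) then give $\xi_i(q)>\tau_i$ whenever $D_o(q)\ge y_i-\eta$. So every $o'\in C$ with $\sup_q|D_{o'}(q)-D_o(q)|\le\eta$ is good.

For fixed $n$, $D_o(q)$ is uniformly continuous in $(o,q)$. Finitely many steps along $C$ therefore show that $p$ is good. For large $n$, we have $D_p(q)\ge\max_iy_i$ on $O=\{q:\|q-p\|_p<\lambda/2\}$, which proves the claim for ladders.

For barriers, replace $x$ by $1-x$, $\tau$ by $1-\tau$ and $y$ by $-y$, and exchange the types $+$ and $-$. This maps equilibria to equilibria and barriers to ladders. ∎

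### A.2 Proof of Theorem 2 and completion of Theorem 5

Part 1 of Theorem 2 follows from Lemma 1, Lemma 10 and the law of large numbers.

For part 2, fix $(r,k)$. Let $L(p)$ be the lower limit of $X_{r,k}$ along the least equilibria, and $U(p)$ its upper limit along the greatest equilibria. Equilibrium strategies do not depend on the true $p$, so for each $n$ these means are polynomials in $p$. Thus $L$ and $U$ are Borel functions.

For $h>0$, replace each threshold $\tau$ by $h\lceil\tau/h\rceil$. This gives a finite game with weakly higher thresholds. Let $\mu^h_i$ be its margins. Subtracting $h$ from its thresholds gives a finite game with lower thresholds than the original and with margins $\mu_i^h+h$.

Fix $t\in(0,1)$ and take $h<\min_{r'}t_{r'}\omega^{r'}_-(p)$. By (8), $\mu_i^h(p^t)>\mu_i^h(p)+h$. Part 1 and the monotonicity of extremal equilibria give
$$U(p)\le\sum_if_i\,\mathbf 1\{\mu_i^h(p)+h\ge0\}\le\sum_if_i\,\mathbf 1\{\mu_i^h(p^t)>0\}\le L(p^t),\tag{11}$$
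where the sums run over the groups of the rounded game with rule $r$ and type $k$.

Since $L\le U$, inequality (11) shows that $L$ is nondecreasing along each line toward $\mathbf 1_+$. It also shows that $U=L$ wherever $L$ is continuous along that line. Each line therefore contains at most countably many points with $U>L$. By Fubini's theorem, $U=L$ for almost every $p$. The map from $\delta$ to $p$ is a diffeomorphism of the open simplex, so the same holds for almost every $\delta$. This proves Theorem 2.

For Theorem 5, take two cases $\beta<\beta'$. Rounding preserves Definition 2, so the margins of the rounded game are weakly larger in case $\beta'$. For small $h$, apply the first inequality of (11) in case $\beta$, then this comparison, then the remaining inequalities in case $\beta'$. The result is $U^\beta(p)\le L^{\beta'}(p^t)$. Letting $t\to0$ gives $U^\beta(p)\le L^{\beta'}(p)$ for almost every $p$. ∎

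### A.3 Relative precision and actions

**Proof of Proposition 6.** Let $\kappa_j=\sqrt{\rho_j}$, $\kappa'_j=\sqrt{\rho'_j}$ and $\ell_j=\kappa_j/\kappa_j'$. Take any $(S,y)$. By Step 1 of the proof of Theorem 5, we may assume that $y$ is sorted. Then $y_i<y_j$ implies $\tau_i<\tau_j$, and hence $\ell_i\le\ell_j$.

There is therefore a convex, piecewise linear function $\psi$ that has $\ell_j$ as a subgradient at $y_j$ for every $j\in S$. The subgradient inequality gives
$$\kappa_j'\big(\psi(y_i)-\psi(y_j)\big)\ge\kappa_j(y_i-y_j)\quad\text{for all } i,j\in S.$$
The weights $w_j$ of sophisticated agents do not depend on $\rho$. So every $A_i$ is at least as large under $\rho'$ with cutoffs $\psi(y_j)$ as under $\rho$ with cutoffs $y_j$. Taking suprema proves the claim. ∎

**Proof of Proposition 7.** For necessity, take a sorted ladder on $\{1,\dots,m\}$. The normal probabilities in $A_k$ are at most $1$ for $j<k$ and at most $\frac12$ for $j\ge k$. Thus $\tau_k<(z_{k-1}+z_m)/2$. In a sorted barrier on $\{m+1,\dots,K\}$, the probabilities in $B_k$ are at least $\frac12$ for $m<j\le k$. Thus $\tau_k>(z_m+z_k)/2$.

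For sufficiency, let $\Lambda$ be a large integer and set $\rho_k=\kappa_k^2$, with $\kappa_k$ chosen as follows.

For $k\le m$, take $\kappa_k=\Lambda^{2(m-k)}$ and $y_k=1/(\Lambda\kappa_k)$. As $\Lambda\to\infty$, the quantity $\kappa_j(y_k-y_j)$ tends to $+\infty$ for $j<k$ and to $0$ for $k\le j\le m$. Hence $A_k\to(z_{k-1}+z_m)/2$.

For $k>m$, take $\kappa_k=\Lambda^{2(k-m)}$ and $y_k=-1/(\Lambda\kappa_k)$. Now $\kappa_j(y_k-y_j)$ tends to $0$ for $m<j\le k$ and to $-\infty$ for $j>k$. Hence $B_k\to(z_m+z_k)/2$.

For large $\Lambda$ we obtain a ladder on $\{1,\dots,m\}$ and a barrier on its complement. Lemma 1 gives the required signs of the margins. ∎
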